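# The Leray–Hopf Condition for Nonhomogeneous Navier–Stokes Problems: When It Can Hold and at What Cost

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Much of the theory of the Navier–Stokes equations with a boundary datum $g$ starts from a solenoidal extension $G$ of $g$ such that

$$-\int_\Omega (v\cdot\nabla G)\cdot v\le \varepsilon\int_\Omega|\nabla v|^2 \tag{1}$$

for all solenoidal $v$ vanishing on the boundary, where $\varepsilon$ is less than the viscosity $\nu$. This Leray–Hopf condition gives the classical existence theorem, see [2], [3], [4] and [5]. It is also the spectral constraint of the background method for bounding dissipation, see [6] and [7]. Its two-sided form, with $\varepsilon=\nu/2$ and all $v\in H_0^1$, is a hypothesis of Badea's convergence theorem for the Uzawa algorithm [1]. Hopf's construction gives (1) for every $\varepsilon>0$ if the flux through each boundary component vanishes, but its norm is in general exponential in $1/\varepsilon$. One would like to know whether a better extension can avoid the flux restriction or the exponential.

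The flux restriction was shown to be necessary in annular domains by Takeshita [8] and Heywood [9], see also [10]. Farwig, Kozono and Yanagisawa [11] treated boundary components that can be separated by a sphere lying in $\Omega$, and Kumar [12] discussed the failure of the spectral constraint in particular geometries. To our knowledge, the question has remained open for a general domain. Concerning the size of $G$, tangential data admit extensions of polynomial size [13], but we know of no exponential lower bound for data with a normal component.

In this paper we answer both questions in dimensions $2\le d\le4$. Section 2 contains the notation and three auxiliary lemmas. In Section 3 we prove that the one-sided condition (1) bounds the whole strain tensor of $G$ in a weak norm. This has two consequences in every bounded Lipschitz domain. First, (1) can be achieved for all $\varepsilon>0$ if and only if all the fluxes vanish. Second, unless $g\cdot n$ is the normal trace of a rigid motion, every extension satisfying (1) with small $\varepsilon$ has norm at least $e^{c/\varepsilon}$. In Section 4 we take a smooth domain and smooth data of this non-rigid kind, with zero fluxes, and find the exact rate:

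$$\inf\|\nabla G\|_{L^2}=\exp\Big(\frac{\frac32h\Lambda(g)+o(1)}{\varepsilon}\Big).$$

Here $\Lambda(g)$ is the value of a flow problem on the boundary and $h$ is a Hardy-type constant of the half-space. We show that $h=2$ for the test space of [1], and $h=1/(12\sqrt2)$ for solenoidal test fields in the plane. For the same data, we deduce the exact exponential growth rate of the best bound that the background method can give.

Averaging test fields over rotations goes back to [8], and using test fields to detect deformation to [9]. We apply these ideas in all small balls of $\Omega$ and at all scales, which removes the need for any geometric assumption.

## 2 Framework for the Leray–Hopf condition

Let $\Omega\subset\mathbb R^d$, $2\le d\le 4$, be a bounded connected open set. Its boundary $\Gamma$ is Lipschitz, with components $\Gamma_0,\dots,\Gamma_J$ and exterior normal $n$. We consider the problem

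$$-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma, \tag{2}$$

where $f\in H^{-1}(\Omega)$, $g\in H^{1/2}(\Gamma)$, and the fluxes $F_j=\int_{\Gamma_j}g\cdot n$ have sum zero.

We write $\|\cdot\|$ for the $L^2$ norm, $|v|_1=\|\nabla v\|$ and $\rho(x)=\operatorname{dist}(x,\Gamma)$. The symmetric part of $\nabla v$ is $e(v)$, the space of symmetric matrices is $\mathbb S$, and the divergence of a matrix field is taken row by row. The space $\mathcal R$ of rigid motions consists of the affine fields $r$ with $e(r)=0$. We set

$$V=\{v\in H_0^1(\Omega):\operatorname{div}v=0\},\qquad \mathcal E(g)=\{G\in H^1(\Omega):\operatorname{div}G=0,\ G|_\Gamma=g\}.$$

The form $b(w,u,v)=\int_\Omega(w\cdot\nabla u)\cdot v$ is continuous on $H^1(\Omega)$, and $b(v,G,v)=\int_\Omega e(G):v\otimes v$. For $X=V$ or $X=H_0^1(\Omega)$, let

$$\kappa_X(G)=\sup_{v\in X,\ |v|_1\le1}\big(-b(v,G,v)\big),\qquad \bar\kappa_X(G)=\sup_{v\in X,\ |v|_1\le1}|b(v,G,v)|.$$

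The smallest of these four quantities is $\kappa_V(G)$, and (1) means that $\kappa_V(G)\le\varepsilon$. The convergence theorem of [1] assumes that

$$\bar\kappa_{H_0^1}(G)\le\nu/2 \tag{3}$$

and that

$$\hat f=f+\nu\Delta G-G\cdot\nabla G \tag{4}$$

is smaller in $H^{-1}(\Omega)$ than a fixed multiple of $\nu^2$.

We use three standard facts, see Chapters II and III of [5].

- *Hardy's inequality.* We have $\|v/\rho\|\le C|v|_1$ on $H_0^1(\Omega)$. In a half-space the best constant is $2$.
- *Bogovskii's theorem.* In a bounded Lipschitz domain $D$, every $q\in C_c^\infty(D)$ of mean zero is the divergence of some $w\in C_c^\infty(D)$ with $|w|_1\le C_D\|q\|$. The constant is invariant under dilations and translations of $D$.
- *Hopf's cut-off.* There are smooth functions $\theta$, equal to $1$ near $\Gamma$, for which $\sup_\Omega\rho\,(|\theta|+|\nabla\theta|)$ is arbitrarily small.

We denote by $\chi_\delta$ a smooth function with values in $[0,1]$, equal to $0$ for $\rho\le\delta$ and to $1$ for $\rho\ge3\delta$, such that $\rho^l|\nabla^l\chi_\delta|\le C_l$.

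**Lemma 1** *Let $k\in\{0,1\}$. Let $\varphi\in C^\infty(\Omega;\mathbb R^d)$ be orthogonal to $\mathcal R$ in $L^2(\Omega)$, with $|\nabla^l\varphi|\le C_l\rho^{k-l}$ for all $l\ge0$. Then there is $\sigma\in C^\infty(\Omega;\mathbb S)$ such that*

$$\operatorname{div}\sigma=\varphi,\qquad |\nabla^l\sigma|\le C_l'\rho^{k+1-l}\quad\text{for all } l\ge0. \tag{5}$$

*Proof.* Suppose first that $\varphi\in C_c^\infty(\Omega)$. We use the classical Belinfante symmetrization, summing over repeated indices. Bogovskii's theorem gives $T\in C_c^\infty(\Omega)$ with $\partial_jT_{ij}=\varphi_i$. Since $\int T_{ij}=-\int x_j\varphi_i$ and $\varphi\perp\mathcal R$, the field $T-T^t$ has mean zero. Hence $T_{ij}-T_{ji}=\partial_lS_{ijl}$ with $S_{ijl}=-S_{jil}\in C_c^\infty(\Omega)$. The tensor

$$\sigma_{ij}=T_{ij}-\tfrac12\partial_l(S_{ijl}-S_{ilj}-S_{jli})$$

is symmetric. Its divergence is $\varphi$, because the expression in parentheses is skew in $j,l$.

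We now reduce the general case to this one. In a ball $B(y_0,2s)$ with $y_0\in\Gamma$, the set $\Omega$ coincides with a Lipschitz epigraph $\Omega'$. Take a closed upward cone $\mathcal C$ so narrow that

$$y+z\in\overline{\Omega'}\quad\text{and}\quad\operatorname{dist}(y+z,\partial\Omega')\ge c|z|\qquad\text{for } y\in\overline{\Omega'},\ z\in\mathcal C. \tag{6}$$

Let $\omega\ge0$ be a nonzero smooth function on the unit sphere, supported in $\mathcal C$. The matrix $B=\int\omega(\xi)\,\xi\otimes\xi\,d\xi$ is positive definite. Let $\varphi_0$ be the product of $\varphi$ with a function in $C_c^\infty(B(y_0,s/2))$, extended by zero outside $\Omega$, and put

$$\sigma_0(x)=\int_{|\xi|=1}\int_0^\infty\omega(\xi)\,\big(\xi\cdot B^{-1}\varphi_0(x-t\xi)\big)\,\xi\otimes\xi\,dt\,d\xi .$$

Then $\operatorname{div}\sigma_0=\varphi_0$. Moreover, $\sigma_0$ is the convolution of $\varphi_0$ with a kernel supported in $\mathcal C$, homogeneous of degree $1-d$ and smooth away from the origin.

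For $x\in\Omega\cap B(y_0,s)$, (6) shows that only points within distance $\rho(x)/c$ of $x$ contribute, and $|\varphi_0|\le C\rho(x)^k$ there. Split $\varphi_0$ by a cut-off at distance $\rho(x)/2$ from $x$. Differentiating $\varphi_0$ in the near part and the kernel in the far part gives the bounds in (5) for $\sigma_0$.

Take $\zeta\in C_c^\infty(B(y_0,s))$ equal to $1$ on $B(y_0,3s/4)$. By (6), $\operatorname{div}(\zeta\sigma_0)-\varphi_0=\sigma_0\nabla\zeta$ belongs to $C_c^\infty(\Omega)$. Using a finite partition of unity near $\Gamma$, we can therefore subtract such divergences from $\varphi$ and be left with a field in $C_c^\infty(\Omega)$. This field is still orthogonal to $\mathcal R$, since each $\zeta\sigma_0$ is symmetric, Lipschitz and zero on $\Gamma$. □

Let $\mathbb H=\{z\in\mathbb R^d:z_d>0\}$ and define

$$h_X=\sup\Big\{\int_{\mathbb H}\frac{w_1w_d}{z_d^2}\,dz:\ w\in C_c^\infty(\mathbb H;\mathbb R^d),\ |w|_1=1\Big\}, \tag{7}$$

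where $w$ is also required to be solenoidal if $X=V$.

**Lemma 2** *We have $0<h_V\le h_{H_0^1}=2$, and $h_V=1/(12\sqrt2)$ if $d=2$. For every $w\in H_0^1(\mathbb H)$ and every vector $a\perp e_d$,*

$$\Big|\int_{\mathbb H}\frac{(w\cdot a)w_d}{z_d^2}\Big|\le|a|\big(h_X|w|_1^2+C|w|_1\|\operatorname{div}w\|\big), \tag{8}$$

*where $C$ depends only on $d$, and $C=0$ if $X=H_0^1$.*

*Proof.* The value $h_{H_0^1}=2$ follows from $|w_1w_d|\le|w|^2/2$ and the sharp Hardy inequality, using fields parallel to $e_1+e_d$. To see that $h_V>0$, take $w=(\partial_d\psi)e_1-(\partial_1\psi)e_d$, where $\psi$ is a fixed bump function multiplied by $\sin k(z_1-z_d)$ and $k$ is large.

By rotation and reflection, (7) gives (8) with $C=0$ for the fields admitted in (7) and their multiples. If $X=V$ and $w\in C_c^\infty(\mathbb H)$ is arbitrary, Bogovskii's theorem in a large cube gives $w'\in C_c^\infty(\mathbb H)$ with $\operatorname{div}w'=\operatorname{div}w$ and $|w'|_1\le C\|\operatorname{div}w\|$. Applying the estimate to $w-w'$ and bounding the other terms by Hardy's inequality proves (8) for $w$. The general case follows by density.

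Let $d=2$, write $z=(x,y)$, and let $w=(\psi_y,-\psi_x)$ with $\psi=y^2\zeta\in C_c^\infty(\mathbb H)$. Since $\Delta\psi=y^2\Delta\zeta+4y\zeta_y+2\zeta$, integration by parts gives

$$|w|_1^2=\int(\Delta\psi)^2=\int y^4(\Delta\zeta)^2+8\int y^2\zeta_x^2,\qquad \int\frac{w_1w_2}{y^2}=-\int y^2\zeta_x\zeta_y=\frac13\int y^3\zeta_x\Delta\zeta .$$

Consequently,

$$|w|_1^2-12\sqrt2\int\frac{w_1w_2}{y^2}=\int y^2\big(y\Delta\zeta-2\sqrt2\,\zeta_x\big)^2, \tag{9}$$

so $h_V\le1/(12\sqrt2)$. By density and Hardy's inequalities, (9) holds for $\psi\in H_0^2(\mathbb H)$.

In polar coordinates $(s,\vartheta)$, the function $e^{-2\sqrt2\vartheta}$ solves $y\Delta\zeta=2\sqrt2\,\zeta_x$, and so does its $x$-derivative. Up to a factor, the latter corresponds to $\psi=s\sin^3\vartheta\,e^{-2\sqrt2\vartheta}$. Cut this $\psi$ off in $1<s<2$ and in $T<s<2T$. By homogeneity, the right side of (9) stays bounded as $T\to\infty$, while $|w|_1^2$ grows like $\log T$. Hence $h_V=1/(12\sqrt2)$. □

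For the last lemma, assume that $\Gamma$ and $g$ are of class $C^\infty$ and that all $F_j$ vanish. We define

$$\Lambda(g)=\inf\big\{\|\tau\|_{L^\infty(\Gamma)}:\ \tau\text{ smooth and tangent to }\Gamma,\ \operatorname{div}_\Gamma\tau=(g-r)\cdot n\ \text{ for some } r\in\mathcal R\big\}. \tag{10}$$

Thus $\Lambda(g)$ is the least peak intensity of a surface current that carries the inflow to the outflow, after a rigid motion has been subtracted. It is finite, as one sees by solving a Poisson equation on each $\Gamma_j$. Let

$$\mathcal P=\Big\{\phi\in C^\infty(\Gamma):\int_\Gamma\phi\, r\cdot n=0\ \text{ for all }r\in\mathcal R\Big\}.$$

The following is a form of the continuous max-flow min-cut duality [14].

**Lemma 3** *Under these assumptions,*

$$\Lambda(g)=\sup\Big\{\int_\Gamma\phi\,g\cdot n:\ \phi\in\mathcal P,\ \int_\Gamma|\nabla_\Gamma\phi|\le1\Big\}. \tag{11}$$

*In particular, $\Lambda(g)=0$ if and only if $g\cdot n=r\cdot n$ on $\Gamma$ for some $r\in\mathcal R$.*

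*Proof.* Denote the supremum by $\Lambda_*$. Integration by parts gives $\Lambda_*\le\Lambda(g)$. The functional $\nabla_\Gamma\phi\mapsto\int_\Gamma\phi\,g\cdot n$ is well defined on $\nabla_\Gamma\mathcal P\subset L^1$ and has norm $\Lambda_*$. By the Hahn–Banach theorem, there is a tangent field $\tau$ with $\|\tau\|_{L^\infty}\le\Lambda_*$ such that the distribution $g\cdot n-\operatorname{div}_\Gamma\tau$ annihilates $\mathcal P$. This distribution is therefore $r\cdot n$ for some $r\in\mathcal R$.

It remains to regularize $\tau$. Split it by a partition of unity. In each chart, multiply its components by the area element, mollify, and divide by the area element. The resulting smooth fields $\tau^k$ satisfy $\|\tau^k\|_{L^\infty}\le\Lambda_*+o(1)$, by continuity of the metric and of the partition functions. Also, $\operatorname{div}_\Gamma\tau^k\to\operatorname{div}_\Gamma\tau$ in $L^q$ for every finite $q$.

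On each $\Gamma_j$ solve $\Delta_\Gamma\psi_k=\operatorname{div}_\Gamma(\tau-\tau^k)$, whose right side is smooth. Elliptic estimates give $\nabla_\Gamma\psi_k\to0$ uniformly. The fields $\tau^k+\nabla_\Gamma\psi_k$ are admissible in (10), which proves (11). If $\Lambda_*=0$, then $\tau=0$ and $g\cdot n=r\cdot n$. The converse is clear. □

## 3 The Leray–Hopf condition in a general Lipschitz domain

**Theorem 1** *Let $\Omega\subset\mathbb R^d$, $2\le d\le4$, be a bounded Lipschitz domain, and let $g\in H^{1/2}(\Gamma)$ have zero total flux. Then,*

*a) for every solenoidal $G\in H^1(\Omega)$ and every bounded $\sigma\in C^3(\Omega;\mathbb S)$,*

$$\Big|\int_\Omega e(G):\sigma\Big|\le C_d\,\kappa_V(G)\sum_{l=0}^3\int_\Omega\rho^{\,l-2}|\nabla^l\sigma|, \tag{12}$$

*where $C_d$ depends only on $d$;*

*b) there are $c,C>0$, depending only on $\Omega$, such that*

$$c\max_j|F_j|\le\inf_{G\in\mathcal E(g)}\kappa_V(G)\le\inf_{G\in\mathcal E(g)}\bar\kappa_{H_0^1}(G)\le C\max_j|F_j|, \tag{13}$$

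*so that (1) can be satisfied for every $\varepsilon>0$ if and only if all $F_j$ vanish;*

*c) if $g\cdot n$ is not the normal trace of a rigid motion, there are $c,\varepsilon_0>0$, depending on $\Omega$ and $g$, such that $|G|_1\ge e^{c/\varepsilon}$ whenever $0<\varepsilon\le\varepsilon_0$, $G\in\mathcal E(g)$ and $\kappa_V(G)\le\varepsilon$.*

*Proof.* a) Write $\kappa=\kappa_V(G)$. We first turn the one-sided bound into a two-sided bound for special test fields. Fix a nonzero radial $\eta\in C_c^\infty(B(0,1))$ and set

$$M=(\Delta\eta)I-\nabla^2\eta .$$

For a ball $B(y,t)\subset\Omega$ and a unit vector $\xi$, the field $w_\xi(x)=M((x-y)/t)\,\xi$ belongs to $V$. By symmetry, $|w_\xi|_1^2=c_0t^{d-2}$ with $c_0$ independent of $\xi$. For any orthonormal basis $\xi_1,\dots,\xi_d$ we have

$$\sum_iw_{\xi_i}\otimes w_{\xi_i}=M^2((x-y)/t).$$

Since $M(Qz)=QM(z)Q^t$ for all $Q\in O(d)$, the vector field $\operatorname{div}M^2$ is radial. It is therefore the gradient of a function in $C_c^\infty(B(0,1))$. As $G$ is solenoidal, we get

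$$\sum_{i=1}^d b(w_{\xi_i},G,w_{\xi_i})=0 .$$

Each term is at least $-\kappa c_0t^{d-2}$, so each is at most $(d-1)\kappa c_0t^{d-2}$. Diagonalizing $S\in\mathbb S$, we obtain

$$\Big|\int_\Omega e(G):(MSM)\Big(\frac{x-y}t\Big)\,dx\Big|\le C\kappa\,t^{d-2}|S|. \tag{14}$$

Next we build a mollifier from these tensors. Let $\mathcal AS=\int MSM\,dz$, and let $\Pi_\xi=I-\xi\otimes\xi$. By Plancherel's formula, $\mathcal AS$ is a fixed positive multiple of $\int_{|\xi|=1}\Pi_\xi S\Pi_\xi\,d\xi$. Thus $\mathcal AS:S$ is a positive multiple of $\int|\Pi_\xi S\Pi_\xi|^2d\xi$, and $\mathcal A$ is invertible on $\mathbb S$. Define

$$K(z)S=M(z)(\mathcal A^{-1}S)M(z),\qquad K_t(z)=t^{-d}K(z/t).$$

Then $\int K_t$ is the identity of $\mathbb S$. If the support of $\sigma$ is at distance greater than $t$ from $\Gamma$, integration of (14) in $y$ gives

$$\Big|\int_\Omega e(G):K_t*\sigma\Big|\le C\kappa\,t^{-2}\|\sigma\|_{L^1}. \tag{15}$$

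Suppose that $B(0,2)\subset\Omega$ and $\sigma\in C_c^3(B(0,1);\mathbb S)$. We expand $\sigma$ as in Calderón's reproducing formula. Put

$$t_j=q^{j+1},\qquad\sigma_0=\sigma,\qquad\sigma_{j+1}=\sigma_j-K_{t_j}*\sigma_j .$$

There is $C_1\ge1$, independent of $q$, such that for $p=1$ and $p=\infty$,

$$\|\nabla^l\sigma_{j+1}\|_{L^p}\le C_1\|\nabla^l\sigma_j\|_{L^p}\quad(l\le3),\qquad \|\nabla^l\sigma_{j+1}\|_{L^p}\le C_1t_j\|\nabla^{l+1}\sigma_j\|_{L^p}\quad(l\le2).$$

Using the second inequality in the last three steps and the first in the others, we find

$$\|\sigma_j\|_{L^p}\le C_1^jq^{3j-3}\|\nabla^3\sigma\|_{L^p}\qquad (j\ge3).$$

Choose $q=1/(4C_1)$. All the $\sigma_j$ are then supported in $B(0,4/3)$, and $\sigma=\sum_jK_{t_j}*\sigma_j$ with uniform convergence. Since $\sum_j(C_1q)^j$ converges, (15) yields

$$\Big|\int_\Omega e(G):\sigma\Big|\le C\kappa\sum_jt_j^{-2}\|\sigma_j\|_{L^1}\le C\kappa\big(\|\sigma\|_{L^1}+\|\nabla^3\sigma\|_{L^1}\big).$$

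The number $\kappa$ is invariant under the rescaling $G\mapsto sG(y+s\,\cdot)$. Hence (12) holds when $\sigma$ is supported in a ball $B(y,\rho(y)/4)$. Summing over a Whitney partition of unity subordinate to such balls proves (12).

b) If $\varphi$ satisfies the assumptions of Lemma 1 with $k=1$, then (5), (12) and an integration by parts give

$$\Big|\int_\Omega G\cdot\varphi\Big|\le C_\varphi\,\kappa_V(G)\qquad\text{for every solenoidal }G\in H^1(\Omega). \tag{16}$$

Let $\phi_j$ be smooth, equal to $1$ near $\Gamma_j$ and to $0$ near the other components. Then $\nabla\phi_j\in C_c^\infty(\Omega)$. It is orthogonal to $\mathcal R$, because a rigid motion has zero flux through the closed hypersurface $\Gamma_j$. Since $\int_\Omega G\cdot\nabla\phi_j=F_j$ for $G\in\mathcal E(g)$, (16) proves the first inequality in (13).

The last inequality is classical, and we recall the argument. If all fluxes vanish, an element of $\mathcal E(g)$ extends to a compactly supported solenoidal field in $H^1(\mathbb R^d)$. It is therefore of the form $\operatorname{div}A$ with $A\in H^2(\Omega)$ skew. Write $A=A_1+A_2$, with both parts skew, $A_1$ smooth on $\overline\Omega$ and $A_2$ small in $H^2$. With Hopf's cut-off $\theta$, set $G_1=\operatorname{div}(\theta A_1)$. Integration by parts and Hardy's inequality give $\bar\kappa_{H_0^1}(G_1)\le C\sup\rho|G_1|$. Hence $G_1+\operatorname{div}A_2\in\mathcal E(g)$ can be given arbitrarily small $\bar\kappa_{H_0^1}$.

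For general $g$, apply this after subtracting $\sum_{j\ge1}F_jG^{(j)}$. Here $G^{(j)}$ is a fixed solenoidal field with flux $1$ through $\Gamma_j$, flux $-1$ through $\Gamma_0$, and zero flux through the other components.

c) Restrictions of smooth functions are dense in $L^2(\Gamma)$. By the assumption on $g$, there is thus $P\in C^\infty(\mathbb R^d)$ with $\int_\Gamma P\,g\cdot n=1$ and $\int_\Gamma P\,r\cdot n=0$ for all $r\in\mathcal R$. Lemma 1 with $k=0$ gives $\nabla P=\operatorname{div}\sigma$ with $|\nabla^l\sigma|\le C\rho^{1-l}$.

We apply (12) to $\chi_\delta\sigma$ and the Cauchy–Schwarz inequality to $(1-\chi_\delta)\sigma$. Since the set $\{x\in\Omega:\rho(x)<t\}$ has measure at most $Ct$, we get, for $\delta\le1/2$,

$$1=\int_\Omega G\cdot\nabla P=-\int_\Omega e(G):\sigma\le C_2\,\varepsilon\log(1/\delta)+C_2\,\delta^{3/2}|G|_1 .$$

The choice $\log(1/\delta)=1/(2C_2\varepsilon)$ proves c). □

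## 4 Exact growth rate for smooth data

We write

$$E_X(\varepsilon)=\inf\{|G|_1:\ G\in\mathcal E(g),\ \kappa_X(G)\le\varepsilon\}.$$

When $\Gamma$ is smooth, $N=\nabla\rho$ is smooth near $\Gamma$ and equals $-n$ on $\Gamma$.

**Theorem 2** *Let $\Gamma$ and $g$ be of class $C^\infty$. Assume that all $F_j$ vanish and that $g\cdot n$ is not the normal trace of a rigid motion. Then $\Lambda(g)>0$ and, for $X=V$ or $X=H_0^1(\Omega)$,*

$$\lim_{\varepsilon\to0}\ \varepsilon\log E_X(\varepsilon)=\tfrac32\,h_X\Lambda(g). \tag{17}$$

*More precisely,*

*a) if $0<\beta<h_X\Lambda(g)$, there is $c>0$ such that, for all small $\varepsilon$, every $G\in\mathcal E(g)$ with $\kappa_X(G)\le\varepsilon$ satisfies $|G|_1\ge c\,e^{3\beta/(2\varepsilon)}$;*

*b) if $\beta>h_X\Lambda(g)$, there is $C$ such that, for all small $\varepsilon$, some $G\in\mathcal E(g)\cap C^\infty(\overline\Omega)$ satisfies*

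$$\bar\kappa_X(G)\le\varepsilon,\qquad|G|_1\le Ce^{3\beta/(2\varepsilon)},\qquad\rho|G|\le C. \tag{18}$$

*In particular, (17) also holds for the two-sided condition $\bar\kappa_X(G)\le\varepsilon$.*

*Proof.* The positivity of $\Lambda(g)$ is part of Lemma 3.

a) We place copies of an almost optimal field for (7) along the boundary, at all small scales. Take $\phi\in\mathcal P$ with $\int_\Gamma|\nabla_\Gamma\phi|\le1$, take $w$ admissible in (7), and put

$$W=\int_{\mathbb H}z_d^{-2}\,w\otimes w\,dz .$$

After an orthogonal transformation fixing $e_d$, chosen so that $W_{1d}$ does not decrease, we have

$$We_d=h'e_1+W_{dd}e_d,\qquad h'=W_{1d}.$$

For any $\gamma>0$ there is a finite decomposition

$$\nabla_\Gamma\phi=\sum_ia_iQ_ie_1,\qquad\sum_ia_i\le|\nabla_\Gamma\phi|+d\gamma. \tag{19}$$

Here $a_i\ge0$ is smooth on $\Gamma$, and $Q_i$ is a smooth $O(d)$-valued function near the support of $a_i$ with $Q_ie_d=N$. Indeed, near $y_0\in\Gamma$ choose a smooth orthonormal tangent frame $(T_l)$ such that $\nabla_\Gamma\phi(y_0)$ is a multiple of $T_1(y_0)$. Write

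$$\nabla_\Gamma\phi=\sum_lc_lT_l=\sum_l\big(c_l^+T_l+c_l^-(-T_l)\big),\qquad c_l^\pm=\tfrac12\Big(\sqrt{c_l^2+\gamma^2}\pm c_l\Big).$$

This gives (19) near $y_0$, and a partition of unity gives it on $\Gamma$. Set $m=\sum_i\int_\Gamma a_i$. By (7) and (11), we can fix $\phi$, $w$ and $\gamma$ so that

$$h'\int_\Gamma\phi\,g\cdot n>\beta m. \tag{20}$$

For $y$ in the support of $a_i$ and $0<t\le t_0$, let

$$v_{i,y,t}(x)=Q_i(y)\,w\big(Q_i(y)^t(x-y)/t\big).$$

If $t_0$ is small, these fields have compact support in $\Omega$, and on that support

$$C^{-1}t\le\rho(x)\le|x-y|\le Ct. \tag{21}$$

They belong to $X$ and $|v_{i,y,t}|_1^2=t^{d-2}$. For $0\le\delta<t_0$ define

$$\Sigma_\delta(x)=\sum_i\int_\Gamma\int_\delta^{t_0}a_i(y)\,v_{i,y,t}(x)\otimes v_{i,y,t}(x)\,t^{1-d}\,dt\,dS(y).$$

Integrating the inequality $-b(v,G,v)\le\varepsilon|v|_1^2$ over this family gives, for $\delta>0$,

$$-\int_\Omega e(G):\Sigma_\delta\le\varepsilon m\log(t_0/\delta). \tag{22}$$

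We claim that $\Sigma_0\in C^\infty(\overline\Omega)$ and that, near $\Gamma$,

$$\Sigma_0=\rho\,\Sigma',\quad\text{where }\Sigma'\text{ is smooth up to }\Gamma\text{ and }\ \Sigma'|_\Gamma=\sum_ia_iQ_iWQ_i^t. \tag{23}$$

Smoothness inside $\Omega$ follows from (21). Near $\Gamma$, take a local parametrization $\psi$ of $\Gamma$ with area element $j_\psi$, and substitute

$$x=\psi(\xi)+sN(\psi(\xi)),\qquad y=\psi(\xi+s\zeta),\qquad t=s\lambda ,$$

where $s=\rho(x)$. By (21), for small $s$ the integrand is supported in a fixed compact set of $(\zeta,\lambda)\in\mathbb R^{d-1}\times(0,\infty)$, and the limit $t_0$ plays no role. Moreover,

$$\frac{x-y}t=\frac1\lambda\Big(N(\psi(\xi))-\int_0^1D\psi(\xi+\mu s\zeta)\zeta\,d\mu\Big),\qquad t^{1-d}\,dt\,dS=s\lambda^{1-d}j_\psi(\xi+s\zeta)\,d\lambda\,d\zeta .$$

Therefore $\Sigma_0/s$ is smooth in $(\xi,s)$ up to $s=0$. At $s=0$, the variable $z=Q_i^t(N-D\psi(\xi)\zeta)/\lambda$ runs over $\mathbb H$, with $z_d=1/\lambda$ and $\lambda^{1-d}j_\psi(\xi)\,d\lambda\,d\zeta=z_d^{-2}dz$. This proves (23).

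By (19) and (23), on $\Gamma$ we have $\operatorname{div}\Sigma_0=\sum_ia_iQ_iWe_d$, and the tangential part of this field is $h'\nabla_\Gamma\phi$. Choose $P\in C^\infty(\overline\Omega)$ with

$$P=h'\phi,\qquad\partial_nP=n\cdot\operatorname{div}\Sigma_0\qquad\text{on }\Gamma .$$

Then $\varphi=\nabla P-\operatorname{div}\Sigma_0$ is smooth on $\overline\Omega$ and vanishes on $\Gamma$. It is orthogonal to $\mathcal R$, because $\phi\in\mathcal P$ and $\Sigma_0$ is symmetric and zero on $\Gamma$. Thus (16) applies to $\varphi$.

Also, $0\le\Sigma_0-\Sigma_\delta\le\Sigma_0$ as symmetric matrices, and $\Sigma_0-\Sigma_\delta$ is supported in $\{\rho\le C\delta\}$. By (23), $\|\Sigma_0-\Sigma_\delta\|\le C\delta^{3/2}$. Combining this with (16) and (22), we get

$$h'\int_\Gamma\phi\,g\cdot n=\int_\Omega G\cdot\nabla P=\int_\Omega G\cdot\varphi-\int_\Omega e(G):\Sigma_0\le C\varepsilon+\varepsilon m\log(t_0/\delta)+C\delta^{3/2}|G|_1,$$

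with $C$ independent of $G$, $\varepsilon$ and $\delta$. Taking $\delta=t_0e^{-\beta/\varepsilon}$ and using (20), we obtain a).

b) We optimize Hopf's construction. Choose $r$ and $\tau$ as in (10) with $h_X\|\tau\|_{L^\infty}<\beta$. Fields on $\Gamma$ are extended to a neighbourhood of $\Gamma$ as constants along normals. For a smooth tangent field $\tau_1$, put

$$\tilde\tau=\tau+\rho\tau_1,\qquad A=\tilde\tau\otimes N-N\otimes\tilde\tau .$$

On $\Gamma$ we have $n\cdot\operatorname{div}A=\operatorname{div}_\Gamma\tau=(g-r)\cdot n$, and the contribution of $\tau_1$ to $\operatorname{div}A$ is $\tau_1$. We can therefore fix $\tau_1$ so that $\operatorname{div}A=g-r$ on $\Gamma$.

Let $\gamma>0$ be small, and take $\alpha\in C_c^\infty(0,1)$ with $\int\alpha^2=1$ and $\alpha^2\le1+\gamma$. Its support lies in $[\mu,1]$ for some $\mu>0$. For large $L$ set

$$\alpha_L=\alpha\Big(\frac{\log(1/\rho)}L\Big),\qquad\theta(\rho)=\int_{-\infty}^{\log(1/\rho)/L}\alpha^2,$$

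$$G_L=r+\operatorname{div}(\theta A)=r+\theta\operatorname{div}A+\theta'\tilde\tau .$$

We have $\theta=1$ for $\rho\le e^{-L}$ and $\theta=0$ for $\rho\ge e^{-\mu L}$. Since $A$ is skew, $G_L$ is a smooth element of $\mathcal E(g)$.

Below, the constants $C$ are independent of $\gamma$ and $L$, while those implied by $O(\cdot)$ may depend on $\gamma$. From

$$\theta'=-\frac{\alpha_L^2}{L\rho},\qquad\theta''=\frac{\alpha_L^2}{L\rho^2}+O\Big(\frac1{L^2\rho^2}\Big),$$

we get $\rho|G_L|=O(1)$ and $|G_L|_1=O(e^{3L/2})$. As $\rho=O(L^{-2})$ on the support of $\theta$, we also get

$$\nabla(G_L-r)=\frac{\alpha_L^2}{L\rho^2}\,\tau\otimes N+O\Big(\frac1{L^2\rho^2}\Big).$$

Let $v\in X$ with $|v|_1=1$. Since $b(v,r,v)=0$, Hardy's inequality gives

$$L\,b(v,G_L,v)=\int_\Omega\alpha_L^2\,\frac{(v\cdot\tau)(v\cdot N)}{\rho^2}+O(L^{-1}). \tag{24}$$

Cover $\Gamma$ by finitely many patches, parametrized by graphs $\psi_i$ over the tangent planes at points $y_i=\psi_i(0)$. Let $\Psi_i(z)=\psi_i(z')+z_dN(\psi_i(z'))$ be the normal coordinates, so that $O_i=D\Psi_i(0)$ is orthogonal. We take the patches so small that, for small $z_d$,

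$$|D\Psi_i-O_i|\le\gamma,\qquad|\tau\circ\Psi_i-\tau(y_i)|\le\gamma .$$

Let $\zeta_i$ be smooth functions supported in the patches, with $\sum_i\zeta_i^2=1$ on $\Gamma$. Set $v_i=\zeta_i\alpha_Lv$ and $w_i=O_i^t\,v_i\circ\Psi_i$. Since $\rho|\nabla(\zeta_i\alpha_L)|=O(L^{-1})$, Hardy's inequality gives

$$\sum_i|v_i|_1^2\le1+\gamma+O(L^{-1}),\qquad\text{and}\qquad\|\operatorname{div}v_i\|=O(L^{-1})\ \text{ if }X=V .$$

The change of variables gives

$$|w_i|_1\le(1+C\gamma)|v_i|_1,\qquad\|\operatorname{div}w_i\|\le C\|\operatorname{div}v_i\|+C\gamma|v_i|_1 ,$$

and, by Hardy's inequality in $\mathbb H$,

$$\Big|\int_\Omega\frac{(v_i\cdot\tau)(v_i\cdot N)}{\rho^2}-\int_{\mathbb H}\frac{(w_i\cdot O_i^t\tau(y_i))\,(w_i\cdot e_d)}{z_d^2}\Big|\le C\gamma|v_i|_1^2 .$$

We apply (8) to each $w_i$ and sum over $i$. In view of (24),

$$L\,\bar\kappa_X(G_L)\le h_X\|\tau\|_{L^\infty}+C\gamma+O(L^{-1}).$$

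The right side is less than $\beta$ if we first fix $\gamma$ small and then take $L$ large. The choice $L=\beta/\varepsilon$ proves (18). Finally, (17) follows from a) and b). □

We now return to problem (2). If $u=G+v$ is a weak solution, then

$$\mathcal J(G,v):=\nu|v|_1^2+b(v,G,v)-\langle\hat f,v\rangle=0 .$$

Hence $|u|_1^2$ is at most

$$\mathcal B(\nu)=\inf_{G\in\mathcal E(g),\ a>0}\ \sup_{v\in V}\big(|G+v|_1^2-a\,\mathcal J(G,v)\big).$$

This is the bound of the background method, optimized over the background field $G$ and the balance parameter $a$ (see [7]).

**Corollary 1** *Let $\Omega$ and $g$ satisfy the assumptions of Theorem 2, and fix $f\in H^{-1}(\Omega)$. Then, as $\nu\to0$,*

*a) among the extensions satisfying (3), the infima of $|G|_1$ and of $\|\hat f\|_{H^{-1}}$ are both $\exp\big((6\Lambda(g)+o(1))/\nu\big)$;*

*b) for all small $\nu$, no weak solution $u$ of (2) satisfies the energy stability condition $\kappa_V(u)\le\nu$;*

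*c) $\mathcal B(\nu)=\exp\big((3h_V\Lambda(g)+o(1))/\nu\big)$.*

*Proof.* We first show that there are $C$ and $k$ such that, for small $\nu$,

$$|G|_1\le C\nu^{-k}\big(1+\|\hat f\|_{V'}\big)\qquad\text{if }G\in\mathcal E(g)\text{ and }\kappa_V(G)\le1. \tag{25}$$

Fix a smooth $G_0\in\mathcal E(g)$, and extend $v=G-G_0\in V$ by zero. Testing (4) with $v$ and using $b(G,v,v)=0$, we get

$$\nu|v|_1^2\le C\big(1+\|\hat f\|_{V'}\big)|v|_1+C\|v\|^2. \tag{26}$$

Let $j_t$ be a standard mollifier. For $\sigma=j_t(x-\cdot)S$ with $S\in\mathbb S$, apply (12) to $\chi_\delta\sigma$ and the Cauchy–Schwarz inequality to $(1-\chi_\delta)\sigma$. For $t,\delta\le1$ this gives

$$\|j_t*e(v)\|_{L^\infty}\le Ct^{-d-3}\delta^{-2}+Ct^{-d}\delta^{1/2}|v|_1 .$$

Take $\delta=t^{2d+2}$. The Korn and Poincaré inequalities for the compactly supported field $j_t*v$, together with $\|v-j_t*v\|\le Ct|v|_1$, give

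$$\|v\|\le Ct|v|_1+Ct^{-5d-7}.$$

Inserting this in (26), with $t$ a small multiple of $\nu^{1/2}$, proves (25). In the other direction, Hardy's inequality shows that the extensions in (18) satisfy

$$\|\hat f\|_{H^{-1}}\le C(1+|G|_1). \tag{27}$$

a) Apply Theorem 2 with $\varepsilon=\nu/2$ and $h_{H_0^1}=2$, and use (25) and (27).

b) For $G=u$, the functional $\hat f$ vanishes on $V$. If $\kappa_V(u)\le\nu$, then (25) contradicts Theorem 2 a) for small $\nu$.

c) If the supremum in $\mathcal B(\nu)$ is finite, its part that is quadratic in $v$ is nonpositive, and so $\kappa_V(G)\le\nu$. Taking $v=0$ gives $\mathcal B(\nu)\ge E_V(\nu)^2$.

Conversely, for $0<\gamma<1$ take $G$ from (18) with $X=V$ and $\varepsilon=(1-\gamma)\nu$, and take $a=4/(\gamma\nu)$. By Young's inequality, the supremum is at most $2|G|_1^2+Ca^2\|\hat f\|_{H^{-1}}^2$. We conclude from (18) and (27), letting first $\nu\to0$ and then $\gamma\to0$ and $\beta\to h_V\Lambda(g)$. □

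**Remark 1** 1) The case excluded from Theorem 2 is the familiar polynomial one, see [13]. If $\Gamma$ and $g$ are smooth and $g\cdot n=r\cdot n$, we may take $\tau=0$ in the construction above, so that $A=O(\rho)$. An ordinary cut-off of width $c\varepsilon$ then gives $\bar\kappa_{H_0^1}(G)\le\varepsilon$ and $|G|_1\le C\varepsilon^{-1/2}$. For smooth data and small $\varepsilon$ there are thus exactly three possibilities: no admissible extension exists, the least norm grows as in (17), or it is $O(\varepsilon^{-1/2})$.

2) The rate can be explicit. Let $\Omega=\{R_1<|x|<R_2\}$, with $g=0$ on the inner sphere and $g=U$, a nonzero constant vector, on the outer one. On a sphere of radius $R$, the least $L^\infty$ norm of a solution of $\operatorname{div}_\Gamma\tau=c\cdot n$ is $R|c|/(d-1)$. It is attained by a multiple of the tangential part of the vector $c$, and integration over a hemisphere gives the lower bound. Minimizing over rigid motions, we find

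$$\Lambda(g)=\frac{|U|R_1R_2}{(d-1)(R_1+R_2)} .$$

For $d=2$, Corollary 1 c) gives $\nu\log\mathcal B(\nu)\to |U|R_1R_2/\big(4\sqrt2\,(R_1+R_2)\big)$.

3) Theorems 1 and 2 concern extensions and the estimates derived from them. They do not say that the solutions of (2) are exponentially large, or that solutions fail to exist for large fluxes. In plane and axially symmetric domains, existence for arbitrary fluxes was proved in [15] by an argument that does not use (1).
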